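# Sampling Beats Averaging in QASCA: The Exact Asymptotic Competitive Ratio for Two Labels and Known Worker Accuracies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The crowdsourcing system QASCA chooses questions for a worker by imagining one random answer to each question, and then optimizing Accuracy or F-score as if these answers were real. This looks like a noisy substitute for averaging over the possible answers. We ask what the substitution costs, for two labels, a known class prior, and workers whose accuracies are known and at most $m<1$.

We first show that averaging can fail. For the balanced F-score, balanced classes and workers of common accuracy $m>2/3$, it never exceeds $2m/(1+m)+o(1)$, whatever the budget. We then show that sampling is nearly optimal. As the number of questions grows and the information per question grows slowly, its expected loss is at most
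$$S(\rho)=\frac{(\rho-1)\,\rho^{1/(\rho-1)}}{e\ln\rho},\qquad \rho=\frac m{1-m},$$
times that of the best adaptive policy that knows all future workers. This holds for Accuracy, every F-score and every order of workers, and the constant is exact. It is about $1.26$ for $m=0.8$. For equally accurate workers the ratio tends to $1$.

**Keywords:** Crowdsourcing; Online Task Assignment; F-score; Competitive Analysis

## 1. INTRODUCTION

A requester who buys labels from a crowd must decide which questions deserve another answer. In entity resolution, for example, the next worker could check a pair that seems to match, revisit a rejected pair, or start on a new one. Zheng et al. [14] proposed to let the application's evaluation metric decide. Their system, QASCA, keeps a distribution over each question's true label and assigns the $k$ questions that most improve the estimated Accuracy or F-score.

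The improvement depends on answers that have not yet been given. QASCA therefore draws one imagined answer per question and treats it as real [14, Section 5.3]. Later work identified this step as a drawback and replaced it by an expectation [4]. However, to our knowledge, its effect on the final result has not been analyzed. We ask: *how much quality is lost by trusting one imagined answer?*

**Our results.** In the model of Section 2 very little is lost, and the expectation can do far worse. An expected gain measures the curvature of the estimated metric, which for F-score discourages checking accepted questions. A sampled gain measures how far the estimate moves, which turns out to be proportional to the cost of leaving the question as it is. To obtain a sharp guarantee from this, we have to handle two difficulties:

• **Coupled questions.** The F-score threshold depends on all questions and all imagined answers, and it moves throughout the run.

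• **Rare mistakes.** The optimal loss is exponentially small in the information per question. A few neglected questions could therefore dominate the loss.

Our contributions are as follows.

(1) We prove that averaging over the imagined answers can leave the F-score below a fixed ceiling at every budget (Theorem 1).

(2) For large budgets, we give a closed-form lower bound on the loss of every adaptive policy, including its leading constant (Theorem 2).

(3) In the same regime, we prove that QASCA's worst-case ratio to the optimum is exactly $S(\rho)$, and that the ratio is $1$ for equal workers. With unequal workers, no online policy achieves ratio $1$ (Theorems 3 and 4).

(4) For Accuracy, balanced classes and equal workers, we prove that QASCA is asymptotically optimal at every fixed number of answers per question (Theorem 5).

Section 2 defines the problem and Section 3 studies averaging. Section 4 gives the lower bound and Section 5 analyzes sampling. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

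## 2. THE TASK ASSIGNMENT PROBLEM

### 2.1 Question and Worker Model

There are $n$ questions, each with a target label and a non-target label. Put $s_i=+1$ if the true label of question $i$ is the target, and $s_i=-1$ otherwise. The $s_i$ are independent, with known prior $P(s_i=+1)=\pi\in(0,1)$.

The budget pays for $N$ Human Intelligence Tasks (HITs) of $k$ distinct questions each. This is $z=kN/n$ answers per question. HIT $t$ goes to a new worker of known accuracy $m_t\in(1/2,m]$, where $m<1$. Each of her answers is correct with probability $m_t$, independently of everything else. The sequence $m_1,\dots,m_N$ is arbitrary but fixed in advance. Write
$$\rho_t=\frac{m_t}{1-m_t},\qquad \Delta_t=\ln\rho_t,\qquad D_t=(2m_t-1)\Delta_t,\qquad I=\frac kn\sum_{t=1}^N D_t ,$$
and define $\rho$ and $\Delta$ from $m$ in the same way. We call $I$ the *information per question*.

Let $q_i$ be the posterior probability that $s_i=+1$. The vector $q$ is the first column of the distribution matrix of [14]. An answer in HIT $t$ changes the log-odds $x_i=\ln\frac{q_i}{1-q_i}$ by $\pm\Delta_t$.

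**Remarks:** This is the Worker Probability model of [14] with known parameters. The deployed system also estimates its parameters, serves returning workers, and supports confusion matrices and more labels. Our theorems do not cover those features.

### 2.2 Evaluation Metrics

Let $T=\{i:s_i=+1\}$, and let $R$ be the set of questions returned with the target label. Accuracy is the fraction of correct labels. For $\alpha\in(0,1)$,
$$\text{F-score}=\frac{|R\cap T|}{\alpha|R|+(1-\alpha)|T|},$$
with any value in $[0,1]$ for $0/0$. The *loss* of a policy is the expectation of one minus the metric, evaluated against the ground truth. QASCA estimates the two metrics by
$$F(q)=\frac1n\sum_i\max(q_i,1-q_i)\qquad\text{and}\qquad F(q)=\max_R\frac{\sum_{i\in R}q_i}{\alpha|R|+(1-\alpha)\sum_iq_i},$$
respectively. At the end it returns $\{i:q_i\ge1/2\}$ for Accuracy. For F-score it returns $\{i:q_i\ge\alpha F(q)\}$, which attains the maximum [14, Theorem 2].

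### 2.3 Assignment Rules

When a worker arrives, draw an *imagined answer* to each question, independently, from the predictive distribution of her answer. Let $q_i'$ be the posterior that this answer would produce. For a set $X$, let $q^X$ equal $q'$ on $X$ and $q$ elsewhere.

DEFINITION 1. *The **sampled rule** (QASCA) assigns a $k$-set $X$ that maximizes $F(q^X)$. The **averaged rule** assigns a $k$-set that maximizes the expectation of $F(q^X)$ over the imagined answers. Ties are broken arbitrarily.*

The imagined answers are then discarded, and $q$ is updated with the real ones.

Let OPT be the least loss of any adaptive policy that knows $N$ and all of $m_1,\dots,m_N$ in advance and may return any labels. A policy is *online* if it knows neither $N$ nor the future workers. Both rules above are online.

Throughout, $\pi,\alpha,m,k$ are fixed and $n\to\infty$. In the **large-budget regime** we also assume that $I\to\infty$, however slowly, and that $z\le n^{1/20}$.

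## 3. AVERAGING OVER THE ANSWERS

The averaged rule is the natural one-step optimum for the estimated F-score. Yet it can refuse ever to check an accepted question.

THEOREM 1. *Let $\alpha=\pi=1/2$, and let every worker have accuracy $m>2/3$. Under the averaged rule, whichever labels are finally returned, the expected F-score is at most $\frac{2m}{1+m}+o(1)$, uniformly in $N$.*

The estimate is a ratio. It is strictly concave in the posterior of an accepted question and convex in that of a rejected question. The averaged rule therefore sees a loss in checking the former and a gain in asking the latter again. No tie-breaking rule can repair this.

EXAMPLE 1. *With $m=0.8$, the averaged rule abandons a question as soon as the target label leads by one vote. For large $n$ its expected F-score stays below $0.89$ at every budget. By Theorem 3 below, the F-score of the sampled rule tends to $1$ in the large-budget regime.*

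## 4. THE BEST ATTAINABLE QUALITY

Near a perfect result, both metrics behave like weighted error counts. The weights of a false positive and a false negative are
$$(w_+,w_-)=(1,1)\ \text{ for Accuracy},\qquad (w_+,w_-)=\Big(\frac\alpha\pi,\frac{1-\alpha}\pi\Big)\ \text{ for F-score}.$$
Define
$$\Lambda=w_+^{\pi}\,w_-^{1-\pi}\Big(\frac{1-\pi}{\pi}\Big)^{2\pi-1}e^{-I}. \tag{1}$$

THEOREM 2. *In the large-budget regime, for Accuracy and every F-score, $\mathrm{OPT}\ge(1-o(1))\Lambda$.*

The idea is to follow the *evidence*
$$y_i=s_ix_i-\ln w_{s_i}.$$
A correct answer adds $\Delta_t$ to the total evidence and a wrong one subtracts $\Delta_t$, whichever question is asked. A policy can thus only distribute the evidence among the questions. Its loss is essentially the arithmetic mean of $e^{-y_i}$ over the correctly labeled questions, and $\Lambda$ is the geometric mean.

## 5. SAMPLING ONE ANSWER

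### 5.1 The Guarantee

Specht's ratio $S(\rho)=\frac{(\rho-1)\rho^{1/(\rho-1)}}{e\ln\rho}$ is the supremum of the arithmetic mean divided by the geometric mean, over positive numbers within a factor $\rho$ of one another [11].

THEOREM 3. *In the large-budget regime, for Accuracy and every F-score, the loss of the sampled rule is at most*
$$(S(\rho)+o(1))\,\Lambda\le (S(\rho)+o(1))\,\mathrm{OPT}.$$
*If every worker has accuracy $m$, its loss is $(1+o(1))\,\mathrm{OPT}$.*

The proof shows that the sampled rule keeps the evidence of almost all questions in an interval of length $\Delta+o(1)$. It also shows that, at some moment shortly before the budget ends, the remaining questions contribute negligibly to the loss.

### 5.2 Tightness

THEOREM 4. *Fix $\gamma>0$, and let the metric be Accuracy or any F-score. For all large $n$:*

*(i) there is a worker sequence on which the sampled rule has loss at least $(S(\rho)-\gamma)\,\mathrm{OPT}$;*

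*(ii) for every online policy, there is a worker sequence on which its loss is at least $\big(\frac{\rho-1}{\sqrt\rho\,\ln\rho}-\gamma\big)\mathrm{OPT}$.*

*These sequences have $I$ and $z$ of order $\ln\ln n$, so they lie in the large-budget regime.*

Table 1: Worst-Case Asymptotic Ratios to OPT

| Highest worker accuracy $m$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|
| Sampled rule (exact) | 1.093 | 1.264 | 1.763 |
| Any online policy (lower bound) | 1.030 | 1.082 | 1.214 |

By Equation 1, an additional $\ln S(\rho)$ of information per question makes up the whole gap. For $m=0.8$, this is less than $0.3$ additional answers per question from workers of that accuracy.

### 5.3 Small Budgets

The experiments in [14] use three answers per question. In the symmetric case we can treat such budgets too.

THEOREM 5. *Let the metric be Accuracy, let $\pi=1/2$, and let every worker have accuracy $m$. If $z$ tends to a positive constant, the loss of the sampled rule is $\mathrm{OPT}+o(1)$.*

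EXAMPLE 2. *For $m=0.8$ and $z=3$, the formula in Appendix F gives a limiting error of $5.75\%$ for both the sampled rule and the optimum. A majority of three answers has error $10.4\%$.*

## 6. RELATED WORK

**Look-Ahead Rules:** The averaged rule is a knowledge gradient policy [3] applied to QASCA's estimate. Chen et al. [1] introduced the idea of scoring a question by its most favorable answer, and proved consistency for Accuracy in a model with Beta priors. This is the closest idea to ours, because the best of many sampled scores behaves like an optimistic score. In our model we determine the loss up to its leading constant, and we also treat F-score. Jung et al. [4] replace QASCA's sample by an expectation for Accuracy in a richer model. Theorem 1 concerns F-score and does not apply to their system.

**Adaptive Assignment:** Karger et al. [5] and Khetan and Oh [6] allow unknown workers and find the necessary budget up to constant factors. Such a factor changes the exponent of the loss. Manino et al. [9,10] bound the error of uncertainty sampling for randomly drawn workers, viewing the log-odds as a random walk. The vertices of the polygon in Appendix F appear in [9]. Our comparison is with the optimal policy, for arbitrary worker sequences, and it is sharp in the loss itself.

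**Sequential Testing:** The change of measure in Appendix C goes back to Wald [12]. Lorden [8] showed, for a single test, that stopping once the posterior risk is small is nearly optimal. Here many tests share a hard budget and a changing crowd, and the rule was not designed to equalize their risks.

**F-score Optimization:** Threshold rules for fixed probabilities are studied in [7,13,14]. As in [14], we linearize the ratio by Dinkelbach's method [2].

## 7. CONCLUSIONS AND FUTURE WORK

For two labels and known worker accuracies, one imagined answer per question brings QASCA asymptotically within Specht's ratio of the optimal loss. Averaging over the answers can prevent convergence altogether. Three questions remain: (1) the best online ratio, which lies between the two rows of Table 1; (2) asymmetric confusion matrices, where the total evidence depends on the assignment; and (3) worker accuracies that are learned during the run.

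# APPENDIX

## A. NOTATION AND BASIC FACTS

The positive constants $c,C$ depend only on $\pi,\alpha,m,k$ and may change from line to line. Time $t$ is the moment after $t$ HITs. The *history* includes the policy's random choices. A bar denotes an average over the questions. Put
$$\ell=\ln(1/\Lambda)=I+O(1),\qquad g_a(\xi)=e^{-\xi}+a\xi,\qquad \kappa=\frac{1-e^{-\Delta}}{\Delta}.$$
In the large-budget regime, $\ell\to\infty$ and $\ell=O(n^{1/20})$. The following facts hold for every policy.

**(F1)** The likelihood factorizes over the questions. Given the history, the $s_i$ are therefore independent, and so are the next answers to distinct questions. Each $q_i$ is a martingale.

**(F2)** The average $\bar q$ is the conditional expectation of $|T|/n$. Doob's inequality and Hoeffding's exponential moment bound give $P(\max_t|\bar q(t)-\pi|>n^{-1/3})\le2\exp(-2n^{1/3})$.

**(F3)** The total $\sum_iy_i(t)$ is a sum of $n+kt$ independent bounded variables: the initial evidences and one term for each answer. By Equation 1, $\mathbb E\,\bar y(N)=\ell$.

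**(F4)** Let FP and FN count false positives and false negatives. Put $W=(w_+\mathrm{FP}+w_-\mathrm{FN})/n$ and $Z=\alpha|R|+(1-\alpha)|T|$. Then $1-\text{Accuracy}=W$, and $1-\text{F-score}=(\pi n/Z)\,W$ whenever $Z>0$.

## B. PROOF FOR THEOREM 1

By (F2), with probability $1-o(1)$ we have $|\bar q-1/2|\le n^{-1/3}$ at all times. We show by induction that, while this holds, every $q_i\le m$. The posteriors lie in $\{\dots,1-m,1/2,m,\dots\}$, so it suffices to show that a question with $q_i=m$ is never assigned.

Returning all questions gives $F(q)\ge2/3-o(1)$. Since $\sum_{i\in R}q_i\le\min(m|R|,\sum_iq_i)$, we also have $F(q)\le2m/(1+m)$. Changing $k$ posteriors changes $F$ by $O(1/n)$. Hence, after any $k$ or fewer further answers, the threshold $F/2$ lies strictly between $1-m$ and $1/2$. In all these states $F=2A/B$, where
$$R=\{i:q_i\ge1/2\},\qquad A=\sum_{i\in R}q_i,\qquad B=|R|+\sum_iq_i=\Theta(n).$$

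Suppose the assigned set $X$ contains $i$ with $q_i=m$. As $\bar q=1/2+o(1)$, some $j\notin X$ has $q_j\le1/2$. Fix the answers to $X\setminus\{i\}$, and let $A,B$ be the resulting values.

- Asking $i$ keeps it in $R$ and adds the same nonconstant mean-zero variable $d$ to $A$ and $B$. Since $B>A$, the ratio $(A+d)/(B+d)$ is strictly concave in $d$. Its expectation is less than $A/B$.
- If $q_j<1/2$, asking $j$ and keeping $R$ gives $A/(B+d)$ with $\mathbb Ed=0$. By convexity its expectation is at least $A/B$, and reoptimizing $R$ can only help.
- If $q_j=1/2$, asking $j$ changes $(A,B)$ by $(m-\frac12,m-\frac12)$ or $(-\frac12,-\frac12-m)$, with equal probabilities. The expected change of $A/B$ is $\frac{A/B-(1-m)}{2B}+O(n^{-2})$. This is positive, because $A/B\ge1/3-o(1)$ and $m>2/3$.

Replacing $i$ by $j$ thus strictly improves $X$, a contradiction.

Finally, let $R\neq\emptyset$ be any returned set, and let $P=|R\cap T|/|R|$. The F-score is at most $2P/(1+P)$, which is increasing and concave in $P$. The conditional mean of $P$ is at most $m$, so Jensen's inequality gives the bound. An empty $R$ scores zero unless $T=\emptyset$, which has probability $2^{-n}$. $\square$

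## C. PROOF FOR THEOREM 2

We prove a more flexible statement, which we use again below.

LEMMA 1. *In the large-budget regime, let $\xi=y_i(N)-\ell$ for a uniformly random question $i$. For each constant $M\ge1$, uniformly over policies and $a\in[1/M,M]$,*
$$\mathrm{loss}/\Lambda\ \ge\ \mathbb E\min\{g_a(\xi),M\}-o(1).$$

PROOF. We may assume that the loss is at most $M\Lambda$. Since $Z\le n$, the expected fraction of wrong labels is then $O(\Lambda)$.

Let $G$ be the event that $|\bar q(N)-\pi|\le n^{-1/3}$ and that the conditional expected number of wrong labels is at most $n\sqrt\Lambda$. This event is determined by the history. Let $E$ be the event that $G$ holds and question $i$ is labeled correctly. By (F2) and Markov's inequality, $\nu=P(E^c)=O(\sqrt\Lambda)$.

We have $Z\le|T|+\mathrm{FP}$. Condition on a history in $G$ and on one given label being wrong. By (F1), the mean of $Z$ is still at most $(1+o(1))\pi n$. Applying Jensen's inequality to $1/Z$ for each question in (F4) gives
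$$\mathrm{loss}\ge(1-o(1))\,\mathbb E[W\mathbb 1_G].$$
For Accuracy this is immediate.

The conditional expected cost of a question $j\in R$ is $w_+(1-q_j)=q_j\cdot w_+e^{-x_j}$. This is the conditional mean of $e^{-y_j}\mathbb 1_{\{j\text{ is correct}\}}$. The same identity holds for $j\notin R$. Therefore
$$\mathrm{loss}/\Lambda\ge\mathbb E[e^{-\xi}\mathbb 1_E]-o(1).$$

Next, $\mathbb Ee^{-y_i}=\mathbb E[w_+(1-q_i)+w_-q_i]\le C$. Since $\mathbb E\xi=0$, Jensen's inequality on $E^c$ gives
$$\mathbb E[\xi\mathbb 1_E]=\nu\ell+\mathbb E[-y_i\mathbb 1_{E^c}]\le\nu\ell+\nu\ln(C/\nu)=o(1).$$
So $\mathrm{loss}/\Lambda\ge\mathbb E[g_a(\xi)\mathbb 1_E]-o(1)\ge\mathbb E\min\{g_a(\xi),M\}-M\nu-o(1)$. $\square$

Theorem 2 is the case $a=M=1$, because $g_1\ge1$. $\square$

## D. PROOF FOR THEOREM 3

The *side* of question $i$ is $+$ if $x_i\ge0$ and $-$ otherwise. Its *height* is $u_i=|x_i|-\ln w_{\text{side}}$. If the side agrees with $s_i$, we call it *correct*, and then $y_i=u_i$. In all cases $|y_i|\le u_i+C$. Put
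$$p_i=\min(q_i,1-q_i),\qquad r_i=\min\{w_+(1-q_i),\,w_-q_i\}.$$
The quantities $p_i$, $q_i(1-q_i)$ and $e^{-u_i}$ agree up to constant factors, and $r_i\le e^{-u_i}$. By concavity, $p_i$ and $r_i$ are supermartingales.

### D.1 The Scores

Call an answer to question $i$ *outward* if it agrees with the label that QASCA would currently return. This is determined before the imagined answers are drawn. Each of them is outward with probability at least $1-m$, independently.

LEMMA 2. *There is a constant $u_0$ such that one answer cannot change the side of a question of height at least $u_0$, and the following holds for large $n$. If $\bar q\ge\pi/2$, then HIT $t$ consists of $k$ questions with the largest scores $b_i$, where:*

*(a) always $b_i\le C(\rho_t-1)e^{-u_i}$, and $b_i\ge c(\rho_t-1)e^{-u_i}$ if the imagined answer is outward;*

*(b) if $u_i\ge u_0$, then $b_i<0$ unless the imagined answer is outward, in which case*
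$$b_i=(1-1/\rho_t)\,e^{-u_i}\big(1+O(e^{-u_i}+\bar p+1/n)\big).$$
*On each side, this outward score is strictly decreasing in the height.*

PROOF. The two possible answers move a posterior $q$ by
$$+\frac{(\rho_t-1)q(1-q)}{1+(\rho_t-1)q}\qquad\text{and}\qquad-\frac{(\rho_t-1)q(1-q)}{1+(\rho_t-1)(1-q)}. \tag{2}$$
The size of the move away from $1/2$ is strictly decreasing in $|q-1/2|$. For Accuracy, take $b_i=\max(q_i',1-q_i')-\max(q_i,1-q_i)$. All claims then follow from Equation 2.

For F-score, let $X$ be the chosen set, and put $\delta=F(q^X)$ and $\lambda=F(q)$. Define
$$\phi_\delta(v)=\frac{(v-\alpha\delta)_+-(1-\alpha)\delta v}{\pi},\qquad b_i=\phi_\delta(q_i')-\phi_\delta(q_i).$$
For any vector $v$,
$$\pi\sum_i\phi_\delta(v_i)=\max_R\Big[\sum_{i\in R}v_i-\delta\Big(\alpha|R|+(1-\alpha)\sum_iv_i\Big)\Big].$$
This is zero at $v=q^X$, and it is at most zero at $v=q^{X'}$ for every $k$-set $X'$. So $X$ maximizes $\sum_{i\in X}b_i$.

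Returning all questions shows that $\lambda\ge\bar q\ge\pi/2$. Returning $\{i:q_i\ge1/2\}$ shows that $1-\lambda\le C\bar p$. All denominators are at least $cn$, so $|\delta-\lambda|\le C(\rho_t-1)/n$.

Hence $\phi_\delta$ is V-shaped, with its corner in $[\alpha\pi/3,\alpha]$. Its two slopes have absolute values in $[c,C]$, and they equal $w_+$ and $-w_-$ up to a factor $1+O(\bar p+1/n)$.

Choose $u_0$ so that a question of height at least $u_0$ stays above, or stays below, the interval $[\alpha\pi/3,\max(\alpha,1/2)]$ after either answer. For such a question $\phi_\delta$ is linear along the move, and Equation 2 gives (a) and (b).

Now let $u_i<u_0$. The upper bound in (a) follows from the bound on the slopes. The lower bound holds with $\phi_\lambda$ in place of $\phi_\delta$, because an outward answer moves away from the corner of $\phi_\lambda$. It carries over to $\phi_\delta$, because $|\phi_\delta-\phi_\lambda|\le C(\rho_t-1)/n$ on $[0,1]$. $\square$

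### D.2 A Good Event

Let $K=\lceil n^{1/5}\rceil$ and $\varepsilon=\Lambda+K/n$. Note that $\varepsilon^{1/8}\ell\to0$. Let $\mathcal G$ be the event that the following all hold.

**(G1)** The fraction $|T|/n$, and at all times $\bar q$ and $\bar y$, are within $n^{-1/3}$ of their expectations.

**(G2)** Before each HIT, at least $k$ of the $K$ lowest questions draw outward answers. On each side, the same holds for the $K$ lowest questions of height at least $u_0$, if there are that many. Ties in height are ordered by index.

**(G3)** For every time $t'$, at most $C(\sum_ip_i(t')+K)$ questions are on the wrong side at time $t'$ or have height below $u_0$ at some time from $t'$ onward.

For each fixed time, (G1) and (G2) fail with probability $O(e^{-cK})$, by (F2), (F3) and Hoeffding's inequality.

For (G3), the wrong sides at time $t'$ are conditionally independent events of probabilities $p_i(t')$. Their number exceeds $2\sum_ip_i(t')+K$ with probability at most $e^{-K}$.

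Next, from time $t'$ onward, freeze each $p_i$ when its height is first below $u_0$. A frozen value is at least $c$. By (F1), the product $\prod_i(1+p_i)$ of these stopped processes is a nonnegative supermartingale. Since $e^{p/2}\le1+p\le e^p$ on $[0,1/2]$, the maximal inequality shows that their sum stays below $2\sum_ip_i(t')+2K$, except with probability $e^{-K}$.

A union bound over the times now gives $P(\mathcal G^c)=o(\Lambda)$.

Let $h_t$ be the $K$-th smallest height at time $t$, and let $H_t=\max_{t'\le t}h_{t'}$. On $\mathcal G$, two properties hold.

**Property 1:** Every question in HIT $t+1$ has height at most $h_t+C$. If $h_t\ge\ell/2$, its height is at most $h_t+o(1)$.

**Property 2:** A question of height $u\ge u_0$ is assigned only if fewer than $K$ questions on its side have heights in $[u_0,u)$.

Indeed, by (G2) and Lemma 2(a), the $k$-th largest score is at least $c(\rho_{t+1}-1)e^{-h_t}$. This gives the first part of Property 1.

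If $h_t\ge\ell/2$, then $\bar p=o(1)$. Every outward score at height at most $h_t$ is then at least $(1-o(1))(1-1/\rho_{t+1})e^{-h_t}$. This follows from (a) for heights below $h_t-C$, and from (b) for the others. Comparing with (b) gives the second part.

Property 2 follows from (G2) and the strict monotonicity in (b).

### D.3 Almost All Heights Are Balanced

Let $t_0$ be the last time with $\frac kn\sum_{t>t_0}D_t\ge\varepsilon^{1/8}$. On $\mathcal G$ we have $\bar y(t)=\ell+o(1)$ throughout $[t_0,N]$.

LEMMA 3. *On $\mathcal G$, at each time $t\in[t_0,N]$, all but $O(\varepsilon n)$ questions are on the correct side and have heights in $[H_t,H_t+\Delta+o(1)]$. The mean height of these **regular** questions is $\ell+o(1)$. In particular, $H_t=\ell+O(1)$.*

PROOF. An answer either raises a height by at most $\Delta$, or changes the side and leaves a bounded height. By Property 1, all heights are at most $H_t+C$. Since $\bar y=\ell+o(1)$, it follows that $H_t\ge\ell-C$.

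HITs issued while the $K$-th height was below $\ell/2$ produced heights at most $\ell/2+C\le H_t$. The second part of Property 1 applies to all other HITs. So all heights are at most $H_t+\Delta+o(1)$.

Choose $t'\le t$ with $h_{t'}=H_t$. At time $t'$ fewer than $K$ questions are below $H_t$, so $\sum_ip_i(t')=O(\varepsilon n)$. Discard the $O(\varepsilon n)$ questions counted in (G3). The others stay on the correct side, at height at least $u_0$, from time $t'$ onward.

On each side, count the remaining questions that are below $H_t$. This count starts below $K$. By Property 2, it can increase only while it is below $K$, and then by at most $k$. It therefore stays below $K+k$, which proves the first claim.

Finally, every $|y_i|\le H_t+C$. So $\bar y$ differs from the mean regular height by $O(\varepsilon H_t)$. This forces $H_t\le2\ell$, and then $\varepsilon H_t=o(1)$. $\square$

### D.4 The Remaining Questions

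Call a time *clean* if $e^{-u_i}\le\Lambda/\sqrt\varepsilon$ for every question.

LEMMA 4. *The probability that $\mathcal G$ holds and no time in $[t_0,N]$ is clean is $o(\Lambda)$.*

PROOF. Let $v_i=\sqrt{q_i(1-q_i)}$, $V=\sum_iv_i$ and $v^*=\max_iv_i$. An answer in HIT $t$ multiplies $v_i$, in conditional expectation, by exactly $2\sqrt{m_t(1-m_t)}$. This factor is at most $1-cD_t$.

At an unclean time, $v^*\ge c\sqrt\Lambda\,\varepsilon^{-1/4}$. If this time lies in $[t_0,N]$ and $\mathcal G$ holds, Lemma 3 gives $V\le Cn\sqrt\Lambda+C\varepsilon nv^*$. Hence, for a fixed constant $C_1$,
$$V\le C_1\varepsilon^{1/4}n\,v^*\qquad\text{and}\qquad\bar q\ge\pi/2. \tag{3}$$

Let $\sigma$ be the first time from $t_0$ onward at which (3) fails, and consider $t_0\le t<\min(\sigma,N)$. With probability at least $1-m$, a question attaining $v^*$ draws an outward answer. By Lemma 2(a), the HIT then contains a question with $v_i\ge cv^*$. Therefore
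$$\mathbb E[V(t+1)\mid\text{history}]\le\Big(1-\frac{cD_{t+1}}{\varepsilon^{1/4}n}\Big)V(t).$$
Iterating gives $\mathbb E[V(N)\mathbb 1_{\{\sigma\ge N\}}]\le n\exp(-c\varepsilon^{-1/8})$.

On the event in the lemma we have $\sigma\ge N$, and Lemma 3 gives $V(N)\ge cn\sqrt\Lambda$. By Markov's inequality, its probability is at most $C\exp(\ell/2-c\varepsilon^{-1/8})=o(\Lambda)$. $\square$

### D.5 Bounding the Loss

We first claim that
$$\mathrm{loss}\le(1+o(1))\,\mathbb E\,\bar r(N)+o(\Lambda). \tag{4}$$
For Accuracy the loss equals $\mathbb E\,\bar r(N)$.

For F-score, let $G'$ be the event that $\bar p(N)\le C\varepsilon$ and $|\bar q(N)-\pi|\le n^{-1/3}$. It is determined by the history, and it contains $\mathcal G$ by Lemma 3. On $G'$ the final threshold is $\alpha-o(1)$, whereas the label attaining $r_i$ uses the threshold $\alpha$. So the conditional mean of $W$ is at most $(1+o(1))\bar r(N)$.

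Moreover, $|R|=\sum_iq_i+O(\sum_ip_i)$ on $G'$. Hence $Z=(1+o(1))\pi n$ on $\mathcal G$, and (F4) gives (4).

Let $\tau$ be the first clean time in $[t_0,N]$, or $N$ if there is none. By optional stopping, $\mathbb E\,\bar r(N)\le\mathbb E\,\bar r(\tau)$. Since $\bar r$ is bounded, the cases where $\mathcal G$ fails or $\tau$ is not clean contribute $o(\Lambda)$.

In the remaining case, the irregular questions contribute $O(\sqrt\varepsilon\,\Lambda)$ to $\bar r(\tau)$. Put
$$h=H_\tau-\ell=O(1),\qquad a=\kappa e^{-h},$$
so that $g_a(h)=g_a(h+\Delta)$. For the regular questions, the numbers $\xi_i=y_i(\tau)-\ell$ lie in $[h,h+\Delta+o(1)]$ and have mean $o(1)$. Thus
$$\bar r(\tau)/\Lambda\le\operatorname*{mean}_{i\text{ regular}}g_a(\xi_i)+o(1). \tag{5}$$

By convexity, the right side is at most $g_a(h)+o(1)=e^{-h}(1+\kappa h)+o(1)$. The function $e^{-h}(1+\kappa h)$ is largest at $h=1-1/\kappa$, where it equals $\kappa e^{1/\kappa-1}=S(\rho)$. With (4) and Theorem 2, this proves the first statement.

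Now let every worker have accuracy $m$. Under any policy, a question with $s_i=\pm1$ has $y_i-\ell$ in the lattice
$$\pm\ln\frac\pi{1-\pi}-\ln w_\pm-\ell+\Delta\mathbb Z.$$
Let $\mu_\pm(a)$ be the minimum of $g_a$ on this lattice.

The function $g_a$ is at most $g_a(h)$ on $[h,h+\Delta]$ and at least $g_a(h)$ elsewhere. So each regular $\xi_i$ attains its lattice minimum up to $o(1)$. By (G1), the right side of (5) is then at most
$$\pi\mu_+(a)+(1-\pi)\mu_-(a)+o(1).$$
Lemma 1, with a large constant $M$, bounds this by $\mathrm{OPT}/\Lambda+o(1)$, uniformly over the possible values of $a$. The second statement follows. $\square$

## E. PROOF FOR THEOREM 4

Fix a small $\eta\in(0,\Delta)$ and let $f\in[0,\Delta]$. The workers arrive in two phases.

- In Phase 1 they have $\Delta_t=\eta$ and supply information $I_1=\ln\ln n+O(1/n)$ per question. This phase does not depend on $f$.
- In Phase 2 they have accuracy $m$ and supply information $f+O(1/n)$ per question.

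Let $\ell_1$ be the value of $\ell$ for Phase 1 alone. Then $\ell=\ell_1+f+o(1)$ and $\Lambda=\Theta(1/\ln n)$. The estimates below are uniform in $f$.

**The optimum.** We show that $\mathrm{OPT}\le(1+O(\eta))\Lambda$ for large $n$. Put $\ell'=\ell-(\Delta+3)\eta$, and reserve $\lfloor(f/\Delta-\eta)_+n\rfloor$ questions.

In Phase 1, ask each reserved question until its height is at least $\ell'-\Delta$, and each other question until its height is at least $\ell'$. In Phase 2, continue the reserved questions until their heights are at least $\ell'$. Run $k$ tests at a time, and ignore the answers in spare slots. Return each question's side.

Suppose first that all tests can finish. By Wald's identity, the expected information used by a test equals its expected gain in evidence.

Phase 1 overshoots each target by at most $\eta$, and the mean initial evidence is $\ell_1-I_1$. Its expected use per question is therefore at most
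$$\ell'+\eta-\Delta(f/\Delta-\eta)-(\ell_1-I_1)+o(1)=I_1-2\eta+o(1).$$

In Phase 2, a reserved question on the correct side needs at most one net correct answer, at expected information $\Delta$. It is on the wrong side with probability $O(\Lambda)$, and then needs expected information $O(\ell)$. If any question is reserved, the expected use per question is thus at most $f-\eta\Delta+o(1)$.

The test lengths are independent across questions. They are bounded by hitting times of biased random walks, so their second moments are $O_\eta(\ell^2)$. By Chebyshev's and Markov's inequalities, with probability $1-O_\eta(\ell^2/\sqrt n)=1-o(\Lambda)$, each phase's total length is within $n^{3/4}$ of its mean and no test is longer than $n^{3/4}$.

The number of HITs needed in a phase is at most its total length divided by $k$, plus its longest test. So both phases finish within their budgets with probability $1-o(\Lambda)$.

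Completed tests give $\mathbb EW\le e^{-\ell'}$. They also give $Z=(1+o(1))\pi n$ with probability $1-o(\Lambda)$, by independence. The claim follows from (F4).

**Online policies.** Let $y_i^1$ be the evidence after Phase 1. For an online policy its distribution does not depend on $f$. Phase 2 changes it only by multiples of $\Delta$.

Define the periodic Lipschitz function $G_a(\xi)=\min_{j\in\mathbb Z}g_a(\xi+j\Delta)$. For fixed $a>0$, Lemma 1 gives
$$\mathrm{loss}/\Lambda\ge\mathbb E\,G_a(y_i^1-\ell_1-f)-o(1). \tag{6}$$

For (i), apply Lemma 3 to Phase 1, with $\eta$ in place of $\Delta$. It shows that $|y_i^1-\ell_1|\le\eta+o(1)$ with probability $1-o(1)$. Take $f=1/\kappa-1\in(0,\Delta)$ and $a=\kappa e^f$. Then $G_a(-f)=g_a(-f)=S(\rho)$, so the right side of (6) is at least $S(\rho)-O(\eta)$.

For (ii), take $a=\kappa e^{\Delta/2}$, so that $G_a=g_a$ on $[-\Delta/2,\Delta/2]$. Average (6) over $f\in[0,\Delta]$. By periodicity, the main term becomes
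$$\frac1\Delta\int_{-\Delta/2}^{\Delta/2}g_a(\xi)\,d\xi=\frac{\rho-1}{\sqrt\rho\,\ln\rho}.$$
Some $f$ attains at least this average.

Both parts follow by choosing $\eta$ small enough. $\square$

## F. PROOF FOR THEOREM 5

Here the heights are $u_i=|x_i|\in\{0,\Delta,2\Delta,\dots\}$. A question of height $u$ has conditional error probability $p(u)=1/(1+e^u)$ and conditional mean evidence $J(u)=u\tanh(u/2)$. The derivative
$$\frac{dp}{dJ}=-\frac1{2(u+\sinh u)}$$
is increasing. So the piecewise linear function $\psi$ through the points $(J(j\Delta),p(j\Delta))$, $j\ge0$, is convex and Lipschitz.

By (F3), $\mathbb E\bar J=I$ for every policy. Jensen's inequality gives $\mathrm{OPT}\ge\psi(I)$.

Under the sampled rule, no score exceeds the question's outward score. The outward score is strictly decreasing in $u$ on all of $[0,\infty)$. The first condition of (G2) holds with probability $1-o(1)$, and then every question in HIT $t+1$ has height at most $h_t$.

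Put $H=H_N$. All final heights are at most $H+\Delta$. From the first time that $h_t=H$, the number of questions below $H$ can increase only while it is less than $K$. So all but $K+k$ final heights equal $H$ or $H+\Delta$, and $\psi$ is linear between the corresponding points.

By (F3), $\bar y(N)-I\to0$ in $L^1$. Taking conditional expectations shows the same for $\bar J-I$. In particular, $H$ is bounded in probability. Hence, in probability,
$$\bar p=\psi(\bar J)+o(1)=\psi(I)+o(1).$$
Since $\bar p$ is bounded, the loss is $\psi(I)+o(1)$, which is at most $\mathrm{OPT}+o(1)$. $\square$
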